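\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\heading}[1]{\vskip .3cm \noindent\textbf{#1}\hskip .4cm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Full Revelation in Belief Depolarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially informed mediator sends a public signal to $n\ge2$ privately informed players who share a prior on a finite state space. Its goal is to minimize disagreement, defined as the expected largest $\ell_1$-distance between two players' posteriors over the entire state. Lagziel and Lehrer showed by example that revealing all of the mediator's information need not be optimal. We determine how large the loss can be: additional public information multiplies disagreement by at most $(n+1)/2$, and this constant is sharp for every $n$. Neither the best deterministic policy nor, unless $\mathrm{P}=\mathrm{NP}$, any polynomial-time algorithm has a better worst-case ratio to the optimum than full revelation. We also find a threshold in large groups. For a fixed level of consensus $p\in(0,1)$, the level guaranteed to survive further disclosure is of order $1/n$ if $p>1/2$, and of order $1/n^2$ if $p\le1/2$.
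\end{abstract}

\bigskip
\noindent\emph{Journal of Economic Literature} classification numbers: C72, D82, D83.

\newpage

\section{Introduction}

How much harm can a fact-checker do by publishing everything it knows? Its readers combine the report with different private information, so a true report may drive their beliefs apart. This paper measures the largest possible size of that effect, and asks whether the fact-checker can avoid it.

We work in the model of \citet{LL}. There are $n$ players with a common prior and private information partitions, and a mediator whose public signal must be measurable with respect to a partition of its own. In their application to depolarization (Section~5.2), the mediator minimizes \emph{expected disagreement}, the expectation of the largest $\ell_1$-distance between two players' posteriors over the state space. They characterize when disagreement can be eliminated. They also give a two-player example in which full revelation of the mediator's information leaves a disagreement of $0.808$, whereas a noisy signal leaves $0.775$. The ratio is about $1.04$, and their analysis does not say how large it can become.

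Our main result is that the worst ratio is exactly $(n+1)/2$. More generally, no additional public information can multiply expected disagreement by more than this factor, whatever the prior and the partitions. The size of the mediator's partition matters as well. With at most $k$ cells, where $3\le k\le n$, the exact factor is $k(n+1)/(n+k)$.

A loss of this size suggests looking for a better rule than full revelation. We prove two lower bounds that limit this search. First, in some environments \emph{every} deterministic policy loses a factor arbitrarily close to $(n+1)/2$, so the whole gain may require noise. Second, for every fixed $n\ge2$, no polynomial-time algorithm guarantees a smaller factor unless $\mathrm{P}=\mathrm{NP}$. Thus, under this assumption, a rule that uses neither the prior nor the players' partitions has the best worst-case ratio among all efficiently computable rules.

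The multiplicative bound is informative when disagreement is small relative to $1/n$. For large groups we therefore also ask how much of a fixed level of consensus $p\in(0,1)$ must survive further disclosure. The answer changes its order at $p=1/2$. It is $\Theta(1/n)$ above this level, and $\Theta(1/n^2)$ at or below it.

\heading{Two news outlets: motivating example.}
Each of two readers follows one outlet, which either confirms or denies a story. One outlet, $v\in\{1,2\}$, is more credulous than the other, and the fact-checker knows only $v$. In state $a_v$ both outlets confirm, in state $b_v$ both deny, and in state $e_v$ only outlet $v$ confirms. The partitions of the readers and of the fact-checker are
\begin{gather*}
\cP_1=\bigl\{\{a_1,a_2,e_1\},\{b_1,b_2,e_2\}\bigr\},\qquad
\cP_2=\bigl\{\{a_1,a_2,e_2\},\{b_1,b_2,e_1\}\bigr\},\\
F=\bigl\{\{a_1,b_1,e_1\},\{a_2,b_2,e_2\}\bigr\}.
\end{gather*}
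The prior gives weight $1$ to each of $e_1,e_2$ and weight $R$ to each of the other four states.

Suppose that the outlets agree. If the fact-checker is silent, each reader assigns probability $1/(2R+1)$ to a split between them, and this is also the total variation distance between the readers' posteriors. If $v$ is announced, one reader becomes certain that the outlets agree, while the other's doubt rises to $1/(R+1)$. The distance is determined by the larger doubt, so for large $R$ it nearly doubles. When the outlets split, the announcement hardly helps: the distance falls from $2R/(2R+1)$ to $R/(R+1)$. Summing over the states gives
\[
\frac{\text{disagreement under full revelation}}{\text{disagreement under silence}}
=\frac{6R/(R+1)}{8R/(2R+1)}=\frac{3(2R+1)}{4(R+1)}.
\]
This is $9/8$ under the uniform prior, and it tends to $3/2$ as $R$ grows.

\heading{The source of the constant.}
The example shows that a rare state creates disagreement in two ways: when it occurs, and when it does not occur but some player suspects it. With $n$ players, it can be suspected at $n$ different likely states. If the players' doubts are balanced, only one part in $n$ of these suspicions shows up in the largest distance, so the rare state is counted $1+1$ times. A public signal can concentrate the doubt at each likely state on a single player, and the rare state is then counted $1+n$ times. The main work is to show that no information structure does worse, including those with no division into likely and rare states.

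\heading{Related literature.}
The model, the objective, the notion of $p$-consensus, and the observation that noise can beat full revelation are due to \citet{LL}. We are not aware of an earlier bound on the size of this advantage.

Public evidence is known to be capable of separating the opinions of privately informed Bayesians with a common prior; see \citet{AM} and \citet{Kondor}. In the opposite direction, \citet{BD} establish asymptotic merging of opinions, and \citet{KLS} show that, under likelihood-ratio orderings, agents with different priors expect a better experiment to bring their posterior means closer. We impose no ordering, and we allow the public signal to be correlated with the private information in any way. Monotonicity then fails, and we identify the factor by which it can fail. \citet{BP} and \citet{ABST} study how far apart coherent opinions about one event can be. Their bounds concern a single information structure, whereas ours compare beliefs about the entire state before and after a public signal.

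Our computational result parallels \citet{BCKS}, who prove that full revelation attains the best polynomial-time ratio, $4/3$, in routing games with linear latencies, unless $\mathrm{P}=\mathrm{NP}$. Their upper bound comes from the price of anarchy, and their lower bound from the design of tolls. We reduce instead from graph coloring, using the theorem of \citet{Zuck}, which derandomizes \citet{FK}. The idea of reading public signals as color classes appears in \citet{DX}, and the reduction uses the standard pairwise independent hash family that goes back to \citet{CW}.

\heading{The structure of the paper.}
Section~\ref{s:prelim} sets up the model. Section~\ref{s:main} gives the sharp bound and the construction that attains it. Section~\ref{s:improve} treats deterministic and efficiently computable policies, and Section~\ref{s:large} treats large groups. Section~\ref{s:concl} concludes. Proofs are collected in the appendix.

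\section{Preliminaries}\label{s:prelim}

An \emph{environment} consists of a set $N$ of $n\ge2$ players, a finite state space $\Omega$ with a strictly positive common prior $\mu$, a partition $\cP_i$ for each player $i$, and a partition $F$ for the mediator. The cell of $\cP_i$ containing $\omega$ is $\cP_i(\omega)$. A \emph{policy} is a map $\tau:\Omega\to\Delta(S)$, with $S$ finite, that is constant on the cells of $F$. It is \emph{deterministic} if all its probabilities are $0$ or $1$. We write $\tau_0$ for silence (a constant signal) and $\tau_F$ for \emph{full revelation}, which announces the cell of $F$.

A policy $\tau'$ is \emph{more informative} than $\tau$ if $\tau(s\mid\omega)=\sum_v\tau'(v\mid\omega)g(s\mid v)$ for some stochastic kernel $g$. Full revelation is more informative than every policy.

\subsection{Expected disagreement}

Let $\mu_s(\omega)=\mu(\omega)\tau(s\mid\omega)$. At state $\omega$ and signal $s$, the posterior of player $i$ is $\mu_s(\cdot\mid\cP_i(\omega))$. As in \citet{LL}, the \emph{expected disagreement} is
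\[
D(\tau)=\E_{\mu,\tau}\Bigl[\max_{i,j\in N}\bigl\|\mu_s(\cdot\mid\cP_i(\omega))-\mu_s(\cdot\mid\cP_j(\omega))\bigr\|_1\Bigr].
\]
We put $D^*=\inf_\tau D(\tau)$, and we call $\kappa(\tau)=1-D(\tau)/2$ the \emph{level of consensus}. In their terminology, $\tau$ induces $p$-consensus when $\kappa(\tau)\ge p$.

It is convenient to work with unnormalized measures $\nu\ge0$. The total variation distance (half the $\ell_1$-distance) between $\nu(\cdot\mid A)$ and $\nu(\cdot\mid A')$ equals $1-\nu(A\cap A')/\max\{\nu(A),\nu(A')\}$. Hence, at a state with $\nu(\omega)>0$, the largest such distance between two players is
\begin{equation}\label{e:delta}
\delta_\nu(\omega)=\max_{i\ne j}\frac{\nu\bigl(\cP_i(\omega)\setminus\cP_j(\omega)\bigr)}{\nu\bigl(\cP_i(\omega)\bigr)}
=1-\min_{i\ne j}\nu\bigl(\cP_j(\omega)\mid\cP_i(\omega)\bigr).
\end{equation}
Define $d(\nu)=\sum_\omega\nu(\omega)\delta_\nu(\omega)$. Here and below, terms of zero mass are omitted. The function $d$ is positively homogeneous, and $D(\tau)=2\sum_s d(\mu_s)$.

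\subsection{Splittings and atoms}\label{s:split}

A comparison between two policies can be written as a splitting of one measure. Suppose that $\tau'$ has signals $v=1,\dots,k$ and is more informative than $\tau$, with kernel $g$. On $\Omega\times S$, give player $i$ the cells $P\times\{s\}$ with $P\in\cP_i$, and set
\[
\nu_v(\omega,s)=\mu(\omega)\tau'(v\mid\omega)g(s\mid v),\qquad \nu=\nu_1+\dots+\nu_k.
\]
Then $\nu(\omega,s)=\mu_s(\omega)$. By homogeneity of $d$, and because $\sum_sg(s\mid v)=1$,
\begin{equation}\label{e:split}
D(\tau)=2d(\nu),\qquad D(\tau')=2\sum_{v=1}^kd(\nu_v).
\end{equation}
We delete the $\nu$-null states and keep the symbols $\omega$ and $\cP_i$ for the new states and partitions. Thus $\nu$ is a strictly positive probability measure.

An \emph{atom} is a cell of the common refinement $\cP_1\vee\dots\vee\cP_n$. Both $\cP_i(\omega)$ and $\delta_\nu(\omega)$ are constant on an atom $X$, and we denote them by $\cP_i(X)$ and $\delta_X$. We also use two relative masses:
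\[
a_X=\frac1{n\,\nu(X)}\sum_{i\in N}\nu\bigl(\cP_i(X)\setminus X\bigr),\qquad
y_X=\frac1{\nu(X)}\sum_{v=1}^k\max_{i\ne j}\nu_v\bigl(\cP_i(X)\setminus\cP_j(X)\bigr).
\]
The first measures the average doubt at $X$ before the additional signal. The second measures the largest doubt after it.

\section{The sharp bound and main result}\label{s:main}

\subsection{How much disagreement a public signal can add}

The upper bound rests on two lemmas, proved in Appendix~\ref{a:lemmas}. The first bounds the disagreement at one atom after the additional signal.

\begin{lemma}\label{l:atom}
Let $m=\min\{n,k\}$. For every atom $X$,
\[
\sum_{v=1}^k\sum_{\omega\in X}\nu_v(\omega)\delta_{\nu_v}(\omega)\le\nu(X)\frac{y_X}{1+y_X}.
\]
Moreover, $y_X\le na_X$ and $(1-\delta_X)y_X\le m\delta_X(1+a_X)$.
\end{lemma}

The second says that an atom of low disagreement is surrounded by states of high disagreement. Disagreement at those states has little room to grow, and this compensates for its growth at the atom.

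\begin{lemma}\label{l:sep}
If $\delta_X<1/2$ and $\omega\in\cP_i(X)\setminus X$, then $\delta_\nu(\omega)\ge1-\delta_X>1/2$. Consequently, for each $i$, the cells $\cP_i(X)$ of the atoms with $\delta_X<1/2$ are pairwise disjoint.
\end{lemma}

For $n,k\ge2$ define
\[
K(n,k)=\frac{m(n+1)}{n+m},\qquad\text{where } m=\min\{n,k\}.
\]
Note that $K(n,k)\le(n+1)/2$, with equality when $k\ge n$. (Part~(i) of the next theorem is proved in Appendix~\ref{a:main}, and part~(ii) in Example~\ref{x:sharp}.)

\begin{theorem}[Main result]\label{t:main}
Let $n,k\ge2$.
\begin{enumerate}[(i)]
\item In any environment with $n$ players, let $\tau'$ have at most $k$ signals and be more informative than $\tau$. If $n=2$ or $k\ge3$, then $D(\tau')\le K(n,k)D(\tau)$. If $k=2<n$, then $D(\tau')\le2D(\tau)$. In all cases,
\[
D(\tau')\le\frac{n+1}2\,D(\tau).
\]
\item For every $\lambda<K(n,k)$ there is an environment with $n$ players and $|F|\le k$ in which $D(\tau_0)>0$ and $D(\tau_F)\ge\lambda D(\tau_0)$.
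\end{enumerate}
\end{theorem}

Taking $\tau'=\tau_F$ shows exactly how far Example~4 of \citet{LL} can be pushed.

\begin{corollary}\label{c:full}
Every environment with $n$ players satisfies $D(\tau_F)\le\frac{n+1}2D^*$, and no smaller constant has this property.
\end{corollary}

\begin{remark}
The dependence on $n$ comes from the maximum over pairs. If disagreement is measured by a fixed weighted average of the pairwise distances, then the two-player case, applied to each pair, gives the bound $3/2$ for every $n$.
\end{remark}

\begin{remark}
It matters that beliefs concern the entire state. Let $\xi,\zeta$ be independent fair bits. Suppose that player~1 observes $\zeta$, player~2 observes nothing, and the mediator observes $\xi+\zeta$ modulo $2$. The players agree about $\xi$ under silence and disagree about it under full revelation. So no multiplicative bound holds for beliefs about a single variable.
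\end{remark}

\subsection{A family of extremal environments}\label{s:family}

One construction, which extends the motivating example, yields Theorem~\ref{t:main}(ii) and both theorems of Section~\ref{s:improve}. Identify $N$ with $\Z_n$. The data are a finite graph $H=(V,E)$, a finite set $B$ of \emph{blocks}, a number $R\ge1$, and weights $w_v(b,l)\ge0$ for $v\in V$, $b\in B$ and $l\in\Z_n$. We assume that $w_v:=\sum_{b,l}w_v(b,l)>0$ for every $v$, and we put $\bar w=\sum_vw_v$ and $W=(n+1)\max_vw_v$.

The mediator has one cell for each $v\in V$. It contains the following states, where those of weight zero are omitted:
\begin{itemize}
\item a state $(v,b,c_r)$ of weight $Rw_v$, for each $b\in B$ and $r\in\Z_n$;
\item a state $(v,b,e_l)$ of weight $w_v(b,l)$, for each $b\in B$ and $l\in\Z_n$;
\item a state $(v,u)$ of weight $W$, for each neighbor $u$ of $v$.
\end{itemize}
The prior is obtained by dividing the weights by their sum $\Lambda$. For each $b$ and $r$, player $i$ has the cell
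\[
\bigl\{(v,b,c_r),\ (v,b,e_{r+i})\ :\ v\in V\bigr\}.
\]
For each edge $uv$, player $0$ has the cell $\{(v,u),(u,v)\}$, and the other players have these two states as singletons. The edge states make it expensive to pool adjacent vertices.

A signal $s$ is described by its likelihood vector $t_s=\tau(s\mid\cdot)\in[0,1]^V$. For $t\in[0,1]^V$ let
\[
|t|=\sum_vt_vw_v,\qquad z_{b,l}(t)=\sum_vt_vw_v(b,l),\qquad L(t)=|t|+n\sum_{b}\max_lz_{b,l}(t).
\]
Thus $2|t|\le L(t)\le(n+1)|t|$. The lower end is reached when the $n$ masses in each block are equal, and the upper end when each block has at most one positive mass. To \emph{prune} $t$, list the vertices in decreasing order of $t_v$, breaking ties by a fixed rule, and set to zero the coordinate of every vertex that has an earlier neighbor. The resulting vector $t^\circ$ is supported on an independent set of $H$.

Write $\cost(\tau)=\Lambda D(\tau)/2$ and $\rho=R/(R+1)$. (The next lemma is proved in Appendix~\ref{a:family}.)

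\begin{lemma}\label{l:family}
Every policy $\tau$ satisfies $\cost(\tau)\ge\rho\bar w>0$. In addition:
\begin{enumerate}[(i)]
\item if every $t_s$ is supported on an independent set, then $\cost(\tau)\le\sum_sL(t_s)$;
\item if $\beta\in[0,1]$ and $L(t_s^\circ)\ge\beta(n+1)|t_s^\circ|$ for every $s$, then $\cost(\tau)\ge\rho\beta(n+1)\bar w$.
\end{enumerate}
\end{lemma}

\begin{example}[Sharpness]\label{x:sharp}
Let $m=\min\{n,k\}$. Take $V=\{0,\dots,m-1\}$, no edges, a single block $b$, and $w_v(b,l)=\mathbf 1_{\{l=v\}}$. By Lemma~\ref{l:family}(i), silence costs at most $m+n$. By Lemma~\ref{l:family}(ii) with $\beta=1$, full revelation costs at least $\rho(n+1)m$. The ratio is at least $\rho K(n,k)$, and letting $R$ grow proves Theorem~\ref{t:main}(ii). For $n=k=2$ this is the example of the two outlets.
\end{example}

\section{The difficulty of improving on full revelation}\label{s:improve}

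In Example~\ref{x:sharp} the mediator avoids the loss simply by keeping silent. One might hope that some coarsening of $F$ is always close to optimal. In the worst case, however, the best coarsening is no better than $F$ itself. (See Appendix~\ref{a:det} for the proof.)

\begin{theorem}\label{t:det}
For every $n\ge2$ and $\lambda<(n+1)/2$, there is an environment with $n$ players in which $D^*>0$ and every deterministic policy $\tau$ satisfies $D(\tau)\ge\lambda D^*$.
\end{theorem}

The good policy in the proof has a simple form: the mediator announces a list of $n$ cells, consisting of the true one and $n-1$ random decoys.

Next, allow arbitrary noise, but require that the policy be computed efficiently. The input lists the states, the partitions and a rational prior. The output is the table of rational probabilities $\tau(s\mid\omega)$. (See Appendix~\ref{a:hard} for the proof.)

\begin{theorem}\label{t:hard}
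Fix $n\ge2$ and $1\le\lambda<(n+1)/2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, in every environment with $n$ players, a policy $\tau$ with $D(\tau)\le\lambda D^*$.
\end{theorem}

Together with Corollary~\ref{c:full}, this identifies $(n+1)/2$ as the exact approximation threshold of the depolarization problem. In the environments of the proof, doubts are balanced only when many cells are pooled, and pooling is cheap only within an independent set. A good policy must therefore exhibit a large independent set.

\section{An extension: consensus in large groups}\label{s:large}

Suppose that a group has reached $p$-consensus, and that more public information then arrives. The level that is sure to remain is
\[
\Phi_n(p)=\inf\bigl\{\kappa(\tau')\ :\ \kappa(\tau)\ge p,\ \ \tau'\text{ is more informative than }\tau\bigr\},
\]
where the infimum also ranges over all environments with $n$ players. Theorem~\ref{t:main} gives $\Phi_n(p)\ge1-\frac{n+1}2(1-p)$, which is vacuous when $p<1$ is fixed and $n$ is large. The next theorem finds the order of $\Phi_n(p)$ in that range. (See Appendix~\ref{a:large} for the proof.)

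\begin{theorem}\label{t:large}
If $1/2<p<1$ and $n\ge2$, then
\[
\frac{(2p-1)^2}{n}\le\Phi_n(p)\le\frac{p}{\sqrt p+n(1-\sqrt p)}.
\]
If $0<p\le1/2$ and $n\ge4$, then
\[
\frac{p^2}{n(n-1)}\le\Phi_n(p)\le\frac1{\lfloor n/4\rfloor^2}.
\]
Both upper bounds remain valid if the infimum is restricted to $\tau=\tau_0$ and $\tau'=\tau_F$.
\end{theorem}

The threshold is explained by Eq.~\eqref{e:delta}. If consensus exceeds $1/2$, then with positive probability every player puts more than half of his belief on each other player's true information. By Lemma~\ref{l:sep}, a state can cast doubt on at most $n$ atoms of this kind, one for each player. At level $1/2$ there need not be any such atom, and the signal can exploit a number of pairs of players that is of order $n^2$.

\section{Conclusion}\label{s:concl}

When disagreement is measured over the entire state, additional public information can multiply it by at most $(n+1)/2$. This constant is at once the worst-case loss from full revelation, the worst-case loss from forgoing noise, and, unless $\mathrm{P}=\mathrm{NP}$, the best ratio attainable in polynomial time.

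Two finer questions remain open. For binary signals and $n\ge3$ players, we have only placed the sharp factor between $2(n+1)/(n+2)$ and $2$. And Theorem~\ref{t:large} determines $\Phi_n(p)$ only up to constants that depend on $p$.

\appendix

\section{Proofs}

\subsection{The proofs of Lemmas \ref{l:atom} and \ref{l:sep}}\label{a:lemmas}

\begin{proof}[Proof of Lemma~\ref{l:atom}]
Write $P_i=\cP_i(X)$, $x_v=\nu_v(X)$ and $u_v=\max_{i\ne j}\nu_v(P_i\setminus P_j)$. Then $\sum_vx_v=\nu(X)$ and $\sum_vu_v=\nu(X)y_X$. Since $\nu_v(P_i)\ge x_v+\nu_v(P_i\setminus P_j)$, Eq.~\eqref{e:delta} shows that the contribution of $X$ to $d(\nu_v)$ is at most $x_vu_v/(x_v+u_v)$. The function $(x,u)\mapsto xu/(x+u)$, with value $0$ at the origin, is concave and positively homogeneous on $\mathbb R_+^2$, and hence superadditive. Summing over $v$ gives the first assertion.

Let $U=\bigcup_iP_i$. Since $u_v\le\nu_v(U\setminus X)$,
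\[
\nu(X)y_X\le\nu(U\setminus X)\le\sum_i\nu(P_i\setminus X)=n\,\nu(X)a_X.
\]

Finally, let $M=\max_i\nu(P_i)$, so that $\nu(P_i\setminus P_j)\le\delta_XM$ for all $i,j$. As $\nu_v\le\nu$, each $u_v$ is at most $\delta_XM$, and so $\nu(X)y_X\le k\delta_XM$. A state of $U\setminus X$ belongs to some but not all of the $P_i$, so it belongs to $P_i\setminus P_{i+1}$ for some $i$, with indices read cyclically. Hence also $\nu(X)y_X\le\nu(U\setminus X)\le n\delta_XM$. If $i$ attains $M$, then $\nu(P_j)\ge\nu(P_i\cap P_j)\ge(1-\delta_X)M$ for every $j$. Averaging over $j$ gives $(1-\delta_X)M\le\nu(X)(1+a_X)$. Combining this with $\nu(X)y_X\le m\delta_XM$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sep}]
Since $\omega\notin X$, there is a player $j$ for whom $\cP_j(\omega)$ and $\cP_j(X)$ are disjoint. As $\cP_i(\omega)=\cP_i(X)$, the set $\cP_i(\omega)\setminus\cP_j(\omega)$ contains $\cP_i(X)\cap\cP_j(X)$. The latter has probability at least $1-\delta_X$ given $\cP_i(X)$, so $\delta_\nu(\omega)\ge1-\delta_X$. In particular, a cell of $\cP_i$ contains at most one atom with $\delta_X<1/2$.
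\end{proof}

\subsection{The proof of Theorem \ref{t:main}(i)}\label{a:main}

By Eq.~\eqref{e:split}, it suffices to bound $\sum_vd(\nu_v)$ by the stated multiple of $d(\nu)$.

\heading{Part 1: Two players.}
Here $K(2,k)=3/2$. For an atom $X$ let $p_i(X)=\nu(X)/\nu(\cP_i(X))$, and let $p\le q$ be the numbers $p_1(X),p_2(X)$ in increasing order. Then $\delta_X=1-p$, and Lemma~\ref{l:atom} gives $y_X\le2a_X=1/p+1/q-2$. Put $\psi(t)=(1-t)(2t-1)/4$. We claim that
\begin{equation}\label{e:two}
\frac{y_X}{1+y_X}\le1-\frac{pq}{p+q-pq}\le\frac32(1-p)+\psi(p)+\psi(q).
\end{equation}
The first inequality follows from the bound on $y_X$. For the second, fix $p\in(0,1]$. Both $\psi(q)$ and $pq/(p+(1-p)q)$ are concave in $q$, so the right side minus the middle term is concave on $[p,1]$. Its values at $q=p$ and $q=1$ are
\[
\frac{p(1-p)^2}{2-p}\qquad\text{and}\qquad\frac{(1-p)(2p+1)}4.
\]
Both are nonnegative, which proves the claim.

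The terms involving $\psi$ have a nonpositive total. Indeed, fix $i$ and a cell $P\in\cP_i$. The numbers $t_X=p_i(X)$, for the atoms $X\subseteq P$, form a probability vector, and
\[
\sum_{X\subseteq P}\nu(X)\psi(t_X)=-\frac{\nu(P)}4\Bigl(1-3\sum_{X\subseteq P}t_X^2+2\sum_{X\subseteq P}t_X^3\Bigr)\le0,
\]
because the expression in parentheses is the probability that three independent draws from $(t_X)$ are distinct. Multiply Eq.~\eqref{e:two} by $\nu(X)$, sum over all atoms, and apply Lemma~\ref{l:atom}. The result is $\sum_vd(\nu_v)\le\frac32d(\nu)$.

\heading{Part 2: Three or more players.}
Let $m=\min\{n,k\}$. Put $K=K(n,k)$ if $m\ge3$, and $K=2$ if $m=2$. In both cases $2\le K\le(n+1)/2$; for $m\ge3$ the first inequality is equivalent to $(m-2)n\ge m$.

Call an atom \emph{cohesive} if $K\delta_X<1$, which implies $\delta_X<1/2$. Let $\Omega^-$ be the set of states outside the cohesive atoms. On $\Omega^-$ we have $K\delta_\nu-1\ge0$. Fix a player $i$. By Lemma~\ref{l:sep}, the sets $\cP_i(X)\setminus X$, for cohesive $X$, are disjoint subsets of $\Omega^-$, and $\delta_\nu\ge1-\delta_X$ on each of them. Therefore,
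\[
\sum_{\omega\in\Omega^-}\nu(\omega)\bigl(K\delta_\nu(\omega)-1\bigr)\ge\sum_{X\text{ cohesive}}\nu\bigl(\cP_i(X)\setminus X\bigr)\,(K-1-K\delta_X).
\]
Averaging over $i$ and adding the contribution of the cohesive atoms gives
\[
Kd(\nu)\ge\nu(\Omega^-)+\sum_{X\text{ cohesive}}\nu(X)\bigl[K\delta_X+a_X(K-1-K\delta_X)\bigr].
\]
On the other hand, Lemma~\ref{l:atom} and the bound $\delta_{\nu_v}\le1$ give
\[
\sum_vd(\nu_v)\le\nu(\Omega^-)+\sum_{X\text{ cohesive}}\nu(X)\frac{y_X}{1+y_X}.
\]
Fix a cohesive atom and drop the subscript $X$. It remains to show that
\begin{equation}\label{e:T}
\frac y{1+y}\le T:=K\delta+a(K-1-K\delta)=K\delta(1-a)+(K-1)a.
\end{equation}

If $a\ge1$, then $T\ge K-1\ge1$, because $K-1-K\delta>0$. If $y\le a<1$, then $T\ge(K-1)a\ge y$. So assume that $a<1$ and $y>a$, and let $\theta=K/m$. The last inequality of Lemma~\ref{l:atom} can be rewritten as $K\delta\ge\theta y/(1+a+y/m)$. Hence
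\begin{equation}\label{e:G}
(1+y)T\ge\theta yG+(K-1)a(1+y),\qquad\text{where }G=\frac{(1-a)(1+y)}{1+a+y/m}.
\end{equation}
The expression $G$ is increasing in $y$. Comparing with its value at $y=a$,
\begin{equation}\label{e:G2}
G\ge\frac{(1-a)(1+a)}{1+a+a/m}\ge(1-a)\Bigl(1-\frac am\Bigr)\ge1-\frac{m+1}m\,a.
\end{equation}

\paragraph{Case I: $m\ge3$.}
Here $\theta=(n+1)/(n+m)$ and $K-1=n(1-\theta)$. So $y\le na$ gives $(K-1)a\ge(1-\theta)y$. By Eqs.~\eqref{e:G} and \eqref{e:G2},
\[
(1+y)T\ge\theta y\Bigl(1-\frac43a\Bigr)+(1-\theta)y+(K-1)ay=y+ay\Bigl(K-1-\frac43\theta\Bigr).
\]
This is at least $y$, since $(K-1)/\theta=n(m-1)/(n+1)\ge3/2$.

\paragraph{Case II: $m=2$.}
Here $K=2$ and $\theta=1$. If $y\le2$, Eqs.~\eqref{e:G} and \eqref{e:G2} give $(1+y)T\ge y+a(1-y/2)\ge y$. If $y>2$, then $1+y\ge1+a+y/2$, so $G\ge1-a$, and Eq.~\eqref{e:G} gives $(1+y)T\ge y+a\ge y$.

\medskip
Thus Eq.~\eqref{e:T} holds in all cases. \hfill\qed

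\subsection{The proof of Lemma \ref{l:family}}\label{a:family}

For $t\in[0,1]^V$, let $\nu_t$ be obtained by multiplying the weights in cell $v$ by $t_v$. By homogeneity, $\cost(\tau)=\sum_sd(\nu_{t_s})$. Note also that $\sum_s|t_s|=\bar w$.

Fix $t\ne0$, and write $z_{b,l}=z_{b,l}(t)$, $z_b^*=\max_lz_{b,l}$ and $C=R|t|$. The set $\{(v,b,c_r):v\in V\}$ has mass $C$. Player $i$'s cell containing it has mass $C+z_{b,r+i}$, and the cells of two different players intersect exactly in this set. So $\delta_{\nu_t}=z_b^*/(C+z_b^*)$ there. Similarly, $\{(v,b,e_l):v\in V\}$ has mass $z_{b,l}$, and player $i$'s cell adds to it the states labeled $(b,c_{l-i})$, which differ across players. So $\delta_{\nu_t}=C/(C+z_{b,l})$ there. At an edge state $(v,u)$ with $t_v>0$, we have $\delta_{\nu_t}=t_u/(t_u+t_v)$. Altogether,
\[
d(\nu_t)=\sum_b\Bigl[nz_b^*\frac C{C+z_b^*}+\sum_lz_{b,l}\frac C{C+z_{b,l}}\Bigr]+W\sum_{uv\in E}\frac{2t_ut_v}{t_u+t_v},
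\]
where $0/0=0$. Since $\sum_{b,l}z_{b,l}=|t|=C/R$, each fraction inside the brackets lies in $[\rho,1]$. If the support of $t$ is independent, the last sum vanishes and $d(\nu_t)\le L(t)$. This proves~(i).

For every $t$, the same formula gives
\[
d(\nu_t)\ge\rho L(t)+W\sum_{uv\in E}\min\{t_u,t_v\}.
\]
In particular $d(\nu_t)\ge\rho|t|$, so $\cost(\tau)\ge\rho\bar w$. Each pruned vertex $v$ is the later endpoint of an edge $uv$, on which $\min\{t_u,t_v\}=t_v$, and different pruned vertices give different edges. Since $W\ge(n+1)w_v$ and $L$ is nondecreasing in each coordinate,
\[
d(\nu_t)\ge\rho L(t^\circ)+(n+1)\bigl(|t|-|t^\circ|\bigr).
\]
Under the hypothesis of~(ii), the right side is at least $\rho\beta(n+1)|t|$ for each $t=t_s$. Summing over $s$ proves~(ii). \hfill\qed

\subsection{The proof of Theorem \ref{t:det}}\label{a:det}

Fix an integer $q\ge2$. In the construction of Section~\ref{s:family}, let $H$ be a disjoint union of cliques $V_0,\dots,V_{n-1}$ with $|V_l|=q^l$. Use a single block $b$. For $v\in V_l$, put $w_v(b,l)=q^{-l}$ and let its other weights be zero. Then $\bar w=n$.

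Consider the policy whose signals are the lists $s=(v_0,\dots,v_{n-1})\in\prod_lV_l$, and let $\Pi$ be the number of lists. In cell $v\in V_l$, the mediator puts $v$ in position $l$ and fills the other positions independently and uniformly. The vector $t_s$ equals $q^l/\Pi$ at $v_l$ and vanishes off the list. Its support is independent, and $z_{b,l}(t_s)=1/\Pi$ for all $l$. Hence $L(t_s)=2n/\Pi$, and by Lemma~\ref{l:family}(i) this policy costs at most $2n$.

Now let $\tau$ be deterministic. Each $t_s^\circ$ is the indicator of a set with at most one vertex in each clique, so $z_{b,l}(t_s^\circ)\in\{0,q^{-l}\}$. Summing a geometric series gives $\max_lz_{b,l}(t_s^\circ)\ge(1-1/q)|t_s^\circ|$. Lemma~\ref{l:family}(ii) applies with $\beta=1-1/q$, so $\cost(\tau)\ge\rho(1-1/q)(n+1)n$. Therefore,
\[
D(\tau)\ge\rho\Bigl(1-\frac1q\Bigr)\frac{n+1}2\,D^*,
\]
and $D^*>0$ by Lemma~\ref{l:family}. Taking $R$ and $q$ large completes the proof. \hfill\qed

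\subsection{The proof of Theorem \ref{t:hard}}\label{a:hard}

We use the following theorem of \citet{Zuck}: for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number $\chi$ of an $M$-vertex graph within a factor of $M^{1-\varepsilon}$.

Suppose that an algorithm as in the statement exists. Parts~1--3 show that it can be used to find, in polynomial time, an independent set of size greater than $h^{1/3}$ in any graph $H$ with $h$ vertices and $\chi(H)\le h^{1/3}$, provided that $h$ exceeds a constant depending only on $n$ and $\lambda$. Asymptotic notation refers to $h\to\infty$ with $n$ fixed.

\heading{Part 1: The environment.}
Choose a prime $Q$ with $h\le Q\le2h$, and regard $V$ as a subset of the field $\mathbb F_Q$. Choose disjoint sets $J_l\subseteq\mathbb F_Q$, for $l\in\Z_n$, each of size $\lceil\sqrt Q\rceil$; this is possible for large $h$. Let $\pi=\lceil\sqrt Q\rceil/Q$, so $\pi=\Theta(h^{-1/2})$. Apply the construction of Section~\ref{s:family} with $R=h$, $B=\mathbb F_Q^2$, and
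\[
w_v(b,l)=Q^{-2}\,\mathbf 1_{\{b_1+b_2v\in J_l\}}.
\]
The environment can be written down in polynomial time. For a uniformly random block $b$, the values $b_1+b_2v$, $v\in V$, are uniform and pairwise independent. In particular, $w_v=n\pi$ and $\bar w=n\pi h$.

\heading{Part 2: A coloring gives a good policy.}
For $I\subseteq V$, let $Y_l$ be the number of $v\in I$ with $b_1+b_2v\in J_l$. It has mean $\pi|I|$ and variance at most $\pi|I|$. So
\[
\sum_b\max_lz_{b,l}(\mathbf 1_I)=\E\max_lY_l\le\pi|I|+\Bigl(\sum_l\operatorname{Var}Y_l\Bigr)^{1/2}\le\pi|I|+\sqrt{n\pi|I|}.
\]
Consider the policy that announces the color of $v$ in a proper coloring with $\chi\le h^{1/3}$ colors. By Lemma~\ref{l:family}(i) and the Cauchy--Schwarz inequality over the color classes, it costs at most
\[
2n\pi h+n\sqrt{n\pi\chi h}=\Bigl(2+\sqrt{\frac{n\chi}{\pi h}}\Bigr)\bar w=(2+o(1))\bar w.
\]
The policy $\tau$ returned by the algorithm therefore satisfies
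\begin{equation}\label{e:alg}
\cost(\tau)\le(2\lambda+o(1))\bar w.
\end{equation}

\heading{Part 3: A good policy gives a large independent set.}
Let $t$ be supported on a set $I$ with $|I|\le h^{1/3}$. Call $v$ \emph{active} at $b$ if $b_1+b_2v\in\bigcup_lJ_l$. By pairwise independence and a union bound, a given $v\in I$ is the only active member of $I$ in at least a fraction $n\pi(1-n\pi h^{1/3})$ of the blocks. These sets of blocks are disjoint for different $v$, and on the set belonging to $v$ we have $\max_lz_{b,l}(t)=t_vQ^{-2}$. With $\beta=1-n\pi h^{1/3}=1-o(1)$, it follows that
\[
\sum_b\max_lz_{b,l}(t)\ge\beta|t|,\qquad\text{and hence}\qquad L(t)\ge\beta(n+1)|t|.
\]
If all the pruned vectors $t_s^\circ$ of $\tau$ had supports of size at most $h^{1/3}$, Lemma~\ref{l:family}(ii) would give $\cost(\tau)\ge(n+1-o(1))\bar w$. Since $2\lambda<n+1$, this contradicts Eq.~\eqref{e:alg} for large $h$. So the support of some $t_s^\circ$ is an independent set of size greater than $h^{1/3}$, and we find it by pruning each signal in turn.

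\heading{Part 4: Approximate coloring.}
Take any graph with $M$ vertices, where $M$ is large. While the uncolored part has $h\ge M^{1/2}$ vertices, run the procedure above on it. If it returns an independent set of size greater than $h^{1/3}$, give that set a new color, and otherwise stop. At the end, give each remaining vertex a color of its own.

If $\chi\le M^{1/6}$, then $\chi\le h^{1/3}$ at every step, so each step succeeds and colors more than $M^{1/6}$ vertices. At most $M^{5/6}+M^{1/2}$ colors are then used. If $\chi>M^{1/6}$, at most $M<M^{5/6}\chi$ colors are used. In both cases the ratio to $\chi$ is at most $2M^{5/6}$, which is below $M^{9/10}$ for large $M$. Graphs of bounded size can be colored optimally by enumeration. By Zuckerman's theorem, $\mathrm{P}=\mathrm{NP}$. \hfill\qed

\subsection{The proof of Theorem \ref{t:large}}\label{a:large}

For the lower bounds we use the splitting of Section~\ref{s:split}, in which $\kappa(\tau)=1-d(\nu)\ge p$ and $\kappa(\tau')=1-\sum_vd(\nu_v)$.

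\heading{Part 1: The lower bound for $p>1/2$.}
Let $\mathcal X$ be the set of atoms with $\delta_X<1/2$, and let $\gamma$ be their total mass. Then $p\le\gamma+(1-\gamma)/2$, so $\gamma\ge2p-1$. By Lemmas~\ref{l:atom} and~\ref{l:sep},
\[
\sum_{X\in\mathcal X}\nu(X)y_X\le\sum_i\sum_{X\in\mathcal X}\nu\bigl(\cP_i(X)\setminus X\bigr)\le n(1-\gamma).
\]
Lemma~\ref{l:atom} and the Cauchy--Schwarz inequality now give
\[
\kappa(\tau')\ge\sum_{X\in\mathcal X}\frac{\nu(X)}{1+y_X}\ge\frac{\gamma^2}{\gamma+n(1-\gamma)}\ge\frac{(2p-1)^2}n.
\]

\heading{Part 2: The upper bound for $p>1/2$.}
Let $\gamma=\sqrt p$, identify $N$ with $\Z_n$, and fix a positive integer $M$. The mediator observes a uniform $v\in\Z_n$. Each player observes only his own label, an element of $\Z_n\times\{1,\dots,M\}$. Given $v$, with probability $\gamma$ all players receive the same uniformly drawn label. Otherwise, player $i$ receives $(v+i,\ell_i)$, where the $\ell_i$ are independent and uniform; in this case all labels differ. The states are the pairs of $v$ and a label profile that have positive probability.

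Under silence, whatever his label, a player assigns probability $\gamma$ to the event that all labels coincide. By Eq.~\eqref{e:delta}, $\kappa(\tau_0)\ge\gamma^2=p$.

Now let $v$ be announced. If the common label is $(r,\ell)$, then player $i=r-v$ assigns probability
\[
\frac{\gamma/(nM)}{\gamma/(nM)+(1-\gamma)/M}=\frac\gamma{\gamma+n(1-\gamma)}
\]
to any other player's true label. If the labels differ, a player assigns probability at most $1/M$ to another player's true label. Hence $\kappa(\tau_F)\le\gamma^2/(\gamma+n(1-\gamma))+1/M$. Let $M\to\infty$.

\heading{Part 3: The lower bound for $p\le1/2$.}
Draw $(\omega,v)$ with probability $\nu_v(\omega)$, and let $A=1-\delta_\nu(\omega)$ and $A'=1-\delta_{\nu_v}(\omega)$. Both lie in $(0,1]$, and $\E A\ge p$ and $\E A'=\kappa(\tau')$. By considering the pair that attains the minimum in Eq.~\eqref{e:delta} for $\nu_v$, we get
\[
\frac A{A'}\le\sum_{i\ne j}\frac{\nu(\cP_j(\omega)\mid\cP_i(\omega))}{\nu_v(\cP_j(\omega)\mid\cP_i(\omega))}.
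\]
The expectation of the term $(i,j)$ equals
\[
\sum_v\ \sum_{\substack{P\in\cP_i,\ P'\in\cP_j\\ \nu_v(P\cap P')>0}}\nu_v(P)\,\nu(P'\mid P)\le\sum_v\sum_{P\in\cP_i}\nu_v(P)=1.
\]
By the Cauchy--Schwarz inequality,
\[
p^2\le\bigl(\E\sqrt A\bigr)^2\le\E[A/A']\;\E A'\le n(n-1)\,\kappa(\tau').
\]

\heading{Part 4: The upper bound for $p\le1/2$.}
Choose disjoint groups of players $I_0,J_0,I_1,J_1$, each of size $g=\lfloor n/4\rfloor$. Draw $\sigma\in\{0,1\}$ uniformly, and then draw $i\in I_\sigma$ and $j\in J_\sigma$ independently and uniformly. Let $\xi\in\{0,1\}^N$ be the indicator of $I_{1-\sigma}\cup\{i,j\}$. Let $v\in\{0,1\}^N$ be uniform and independent of $\xi$. The states are the pairs $(v,\xi)$ of positive probability. The mediator observes $v$, and player $l$ observes $v_l+\xi_l$ modulo $2$.

The vector $v$ acts as a one-time pad, so the players' observations are independent fair bits. By Eq.~\eqref{e:delta}, $\kappa(\tau_0)=1/2\ge p$.

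Once $v$ is announced, player $l$ knows $\xi_l$. Fix any $i\in I_r$ and $j\in J_r$, where $r\in\{0,1\}$. We have $\xi_i=1$ whenever $\sigma=1-r$, so $\Pr(\xi_i=1)\ge1/2$. The event $\xi_i=\xi_j=1$ occurs only when $(i,j)$ is the drawn pair, which has probability $1/(2g^2)$. So at every state, the first member of the drawn pair assigns probability at most $1/g^2$ to the true observation of the second. By Eq.~\eqref{e:delta}, $\kappa(\tau_F)\le1/g^2$. \hfill\qed

\end{document}
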